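\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[A short proof of a spectral norm tail bound]{A Short Proof of the Tail Bound for the Spectral Norm of Sub-Exponential Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $n\times n$ real symmetric random matrix whose entries on and above the diagonal are independent, centered and sub-exponential. Dai, Su and Wang bounded the upper tail of its spectral norm by chaining. We give a short, self-contained proof of their inequality, with explicit constants, for every $n$ and every deviation level. The proof consists of one count of walks and Markov's inequality. Each walk is encoded in several ways, and the number of its codes pays for the factorial growth of the moments of the entries.
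\end{abstract}

\maketitle

\section{Introduction and Main Result}

A basic task of nonasymptotic random matrix theory is to bound the spectral norm $\Vert X\Vert$ of a matrix whose entries are independent and centered but need not have the same law. For sub-Gaussian entries, a union bound over a net of the sphere gives the order $\sqrt n$ and a Gaussian tail \cite[Theorem 4.4.5]{Ver}. For sub-exponential entries the same argument gives only the order $n$.

The expectation is well understood. Lata{\l}a \cite{Lat} showed that bounded fourth moments already give $\mathbb E\Vert X\Vert=O(\sqrt n)$. Bandeira and van Handel \cite{BvH}, and then Lata{\l}a, van Handel and Youssef \cite{LvHY}, obtained finer bounds that reflect the sizes of the individual entries. Our subject is the tail inequality of Dai, Su and Wang \cite[Theorem 1.1]{DSW}.

In Sections 1--4, $X$ is an $n\times n$ real symmetric random matrix whose entries $X_{ij}$, $i\le j$, are independent, are centered, and have finite sub-exponential norm
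$$\Vert \xi\Vert_{\psi_1}=\inf\{K>0:\ \mathbb E\exp(|\xi|/K)\le 2\}.$$
As in \cite{DSW}, put
$$b=\max_{i}\Vert X_{ii}\Vert_{\psi_1}\log n,\qquad \sigma_1=\max_{i,j}\Vert X_{ij}\Vert_{\psi_1},\qquad \sigma_2=\max_{i\ne j}\Vert X_{ij}\Vert_{\psi_1}.$$
We take $\sigma_2=0$ if $n=1$, and we exclude the zero matrix, so that $\sigma_1>0$.

\begin{mytheo}\label{main}
For every $t\ge0$,
\begin{equation}\label{tail}
\mathbb P\big\{\Vert X\Vert\ge b+44\sigma_2\sqrt n+t\big\}\le 3\exp\Big(-\frac{t}{18\sigma_1}\Big).
\end{equation}
In particular, with $C=44$, $C_0=3$ and $C_1=1/18$,
\begin{equation}\label{original}
\mathbb P\big\{\Vert X\Vert\ge C(b+\sigma_2\sqrt n)+t\big\}\le C_0\exp\Big(-C_1\min\Big(\frac{t^2}{\sigma_1^2},\frac t{\sigma_1}\Big)\Big).
\end{equation}
\end{mytheo}

Inequality \eqref{original} is the theorem of \cite{DSW}, and \eqref{tail} is equivalent to it up to the constants. The contribution of this note is the proof, so we first describe the other routes to the result and then the sources of our method.

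The argument in \cite{DSW} cuts a unit vector into about $\log n$ pieces and uses a separate net for each. A second route combines one of the expectation bounds above with a deviation inequality. Dai and Su \cite{DS} derive such an inequality from the comparison of weak and strong moments \cite{LS}, and alternatively from Talagrand's concentration theorem for product measures. This route is brief only when its ingredients are quoted. For example, the expectation bound \cite[Corollary 3.5]{BvH} uses symmetrization, a comparison of trace moments, Slepian's lemma, Gaussian concentration and a Rosenthal-type inequality.

A third and more recent route lets the matrix act on vector-valued polynomials in its entries. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} develop it for Gaussian matrices. Meller \cite{Mel}, extending an argument of Fang, develops it for independent entries with regularly growing moments, including symmetric exponential ones. His estimates are much finer than \eqref{original}. They use orthogonal polynomials, a moment comparison for polynomials and a net.

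We use none of these tools. Instead we bound the moments of the trace directly by encoding walks, a method that goes back to F\"uredi and Koml\'os \cite{FK} and was refined by Vu \cite{Vu}. The closest earlier encodings are those of Hsieh, Kothari, Potechin and Xu \cite[Section 3]{HKPX} and of Kothari, Potechin and Xu \cite[Section 2.1]{KPX}. From them we take the four step labels $\mathsf F,\mathsf S,\mathsf H,\mathsf R$, the use of forced returns, and the idea of sharing the cost $n$ of a vertex between its first and last visits.

Two choices keep our count short. First, we treat a return as forced only when the walk leaves a vertex for good. There are exactly as many such steps as arrivals at new vertices, so the accounting of ambiguous returns in \cite[Section 3.5]{HKPX} is not needed. A related observation, that a step can be recovered from a vertex of degree one, appears in operator form in \cite[Section 4]{Mel}. Second, a repeated edge may be recorded by pointing to \emph{any} of its earlier uses. The resulting number of codes is the factorial that sub-exponential moments require. We claim no priority for the individual coding devices. The point is that together they prove Theorem \ref{main} in about two pages, with no external theorem.

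Section 2 contains the count of walks. Section 3 treats the diagonal of $X$, and Section 4 proves Theorem \ref{main}. Section 5, which is not needed for that proof, applies the same code to heavier tails.

\section{Basic Lemmas}

By monotone convergence, $\mathbb E\exp(|\xi|/K)\le2$ whenever $K>0$ and $K\ge\Vert\xi\Vert_{\psi_1}$.

\begin{mylem}\label{moments}
If $\Vert\xi\Vert_{\psi_1}\le1$, then $\mathbb E|\xi|^k\le k!\le 2^k(k-2)!$ for every integer $k\ge2$.
\end{mylem}

\begin{proof}
Take expectations in $1+|\xi|^k/k!\le e^{|\xi|}$, and use $k(k-1)\le2^k$.
\end{proof}

A \emph{walk} of length $p$ is a sequence $w=(v_0,\dots,v_p)$ of vertices in $\{1,\dots,n\}$. For $1\le s\le p$, step $s$ \emph{uses} the unordered edge $f_s=\{v_{s-1},v_s\}$; loops are allowed. Let $k_f$ be the number of steps that use the edge $f$. Products over $f$ always run over the distinct edges used by $w$. Let $W_p$ be the set of walks of length $p$ with $v_p=v_0$ that use no edge exactly once.

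\begin{mylem}\label{walks}
For all integers $n\ge1$ and $p\ge2$,
$$\sum_{w\in W_p}\prod_f(k_f-2)!\le n\,(2\sqrt n+3p)^p.$$
\end{mylem}

\begin{proof}
Let $w\in W_p$. Call step $s$ an \emph{entrance} if $v_s\notin\{v_0,\dots,v_{s-1}\}$, and an \emph{exit} if $v_{s-1}\notin\{v_s,\dots,v_p\}$. An entrance is the first use of its edge, and an exit is the last use of its edge. Entrances and exits are equally numerous, since there is one of each for every visited vertex other than $v_0=v_p$.

\emph{Encoding.} No step is both the first and the last use of its edge. So each step $s$ belongs to exactly one row of the following table.
\begin{center}
\begin{tabular}{ll}
Step $s$ is & Its letter is\\ \hline
an entrance & $\mathsf F_v$, where $v=v_s$\\
any other first use & $\mathsf S_r$, for any $r<s$ with $v_r=v_s$\\
neither a first nor a last use & $\mathsf H_r$, for any $r<s$ with $f_r=f_s$\\
a last use, but not an exit & $\mathsf R_r$, for any $r<s$ with $f_r=f_s$\\
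an exit & $\ast$
\end{tabular}
\end{center}
A \emph{code} of $w$ consists of $v_0$ followed by one permitted letter for each step. Every step has at least one permitted letter, and for $2\le j\le k_f-1$ the $j$th use of $f$ has $j-1$ of them. Hence $w$ has at least $\prod_f(k_f-2)!$ codes.

\emph{Decoding.} We claim that $v_0$ and the first $s$ letters of a code determine $v_0,\dots,v_s$. Suppose that $v_0,\dots,v_{s-1}$ are known. A letter other than $\ast$ specifies $v_s$ or $f_s$, and hence $v_s$. Suppose that the $s$th letter is $\ast$. Call an edge \emph{open} if its first use comes before step $s$ and its last use does not. The open edges are known, because last uses are exactly the steps marked $\mathsf R$ or $\ast$. The edge $f_s$ is open, since step $s$ is the last of at least two uses. Any other open edge is used after step $s$, so it cannot contain $v_{s-1}$, which is never visited again. Thus $f_s$ is the only open edge containing $v_{s-1}$, and $v_s$ is determined.

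\emph{Counting.} Different walks therefore have no code in common, and the sum in the lemma is at most the total number of codes. For some $m$, a code has $m$ letters of type $\mathsf F$, $m$ letters $\ast$, and $p-2m$ letters among the $3p$ symbols $\mathsf S_r,\mathsf H_r,\mathsf R_r$ with $0\le r<p$. By the multinomial theorem, the number of codes is at most
\[
n\sum_{0\le m\le p/2}\frac{p!}{m!\,m!\,(p-2m)!}\,n^m(3p)^{p-2m}\le n\,(\sqrt n+\sqrt n+3p)^p.\qedhere
\]
\end{proof}

\begin{myrem}
The walk $(1,2,3,1,2,3,1)$ has the single code $1\,\mathsf F_2\,\mathsf F_3\,\mathsf S_0\,\mathsf R_1\,{\ast}\,{\ast}$. The walk $(1,2,1,2,1)$ has the two codes $1\,\mathsf F_2\,\mathsf H_1\,\mathsf H_1\,{\ast}$ and $1\,\mathsf F_2\,\mathsf H_1\,\mathsf H_2\,{\ast}$, which matches its weight $(4-2)!$.
\end{myrem}

\section{The Diagonal Matrix}

Let $Y$ be the diagonal matrix with entries $X_{11},\dots,X_{nn}$.

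\begin{mylem}\label{diagonal}
For every $u\ge0$, we have $\mathbb P\{\Vert Y\Vert>b+\sigma_1u\}\le2e^{-u}$.
\end{mylem}

\begin{proof}
Let $\beta=\max_i\Vert X_{ii}\Vert_{\psi_1}\le\sigma_1$. If $\beta=0$, then $Y=0$ almost surely. Otherwise Markov's inequality bounds the probability by
\[
\sum_{i=1}^n\mathbb P\{|X_{ii}|>\beta(\log n+u)\}\le\sum_{i=1}^n\frac{\mathbb E\exp(|X_{ii}|/\beta)}{ne^u}\le2e^{-u}.\qedhere
\]
\end{proof}

\section{The Symmetric Matrix}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Z=X-Y$. We show that for $u\ge0$,
\begin{equation}\label{off}
\mathbb P\big\{\Vert Z\Vert>\sigma_2(44\sqrt n+17u)\big\}\le e^{-u}.
\end{equation}
This is trivial if $\sigma_2=0$, so by scaling we may take $\sigma_2=1$.

Let $p\ge2$ be even, and write $Z_f=Z_{ij}$ for $f=\{i,j\}$. The trace of $Z^p$ is the sum of $\prod_fZ_f^{k_f}$ over all walks of length $p$ with $v_p=v_0$. The $Z_f$ are independent and centered, so walks outside $W_p$ contribute nothing to the expectation. Lemmas \ref{moments} and \ref{walks}, with $\sum_fk_f=p$, give
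$$\mathbb E\Vert Z\Vert^p\le\mathbb E\Tr Z^p=\sum_{w\in W_p}\prod_f\mathbb EZ_f^{k_f}\le2^p\sum_{w\in W_p}\prod_f(k_f-2)!\le n\,(4\sqrt n+6p)^p.$$
By Markov's inequality,
$$\mathbb P\big\{\Vert Z\Vert>e(4\sqrt n+6p)\big\}\le ne^{-p}.$$
Choose the even integer $p$ with
\begin{equation}\label{choice}
\log n+u<p\le\log n+u+2.
\end{equation}
Then $p\ge2$ and $ne^{-p}\le e^{-u}$. Also $p\le2\sqrt n+u$, because $\log n\le2(\sqrt n-1)$. Hence
$$e(4\sqrt n+6p)\le16e\sqrt n+6eu\le44\sqrt n+17u,$$
which proves \eqref{off}.

Since $\Vert X\Vert\le\Vert Y\Vert+\Vert Z\Vert$ and $\sigma_2\le\sigma_1$, Lemma \ref{diagonal} and \eqref{off} yield
$$\mathbb P\big\{\Vert X\Vert>b+44\sigma_2\sqrt n+18\sigma_1u\big\}\le3e^{-u}.$$
For $t>0$, letting $u$ increase to $t/(18\sigma_1)$ gives \eqref{tail}. For $t=0$, \eqref{tail} is trivial. Finally, \eqref{original} follows from $b\le44b$ and $\min(x^2,x)\le x$.
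\end{proof}

\section{Extensions and Discussion}

\subsection{Heavier Tails}
For $0<\alpha\le1$, let
$$\Vert\xi\Vert_{\psi_\alpha}=\inf\{K>0:\ \mathbb E\exp(|\xi|^\alpha/K^\alpha)\le2\}.$$
The chaining argument of \cite{DSW} does not cover $\alpha<1$. Bounds of the following kind are now known through \cite{BvH,LvHY,DS}. They also follow from the code of Lemma \ref{walks} once its letters are given weights.

\begin{mytheo}
Let $0<\alpha\le1$. Let $X$ be an $n\times n$ real symmetric random matrix with independent centered entries on and above the diagonal, and put $a_{ij}=\Vert X_{ij}\Vert_{\psi_\alpha}$. Suppose that $K,\rho>0$ satisfy $\max_{i,j}a_{ij}\le K$ and $\max_i\sum_{j\ne i}a_{ij}^2\le\rho^2$. Then for every $u\ge0$,
$$\mathbb P\Big\{\Vert X\Vert>C(\alpha)\big(\rho+K(\log n+u+2)^{1/\alpha}\big)\Big\}\le e^{-u},$$
where $C(\alpha)=6e(2/\alpha)^{1/\alpha}$.
\end{mytheo}

\begin{proof}
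Scale so that $K=1$, and choose the even integer $p$ by \eqref{choice}. Put $A=2(2/\alpha)^{1/\alpha}$ and $q=p^{1/\alpha-1}\ge1$. For $x\ge0$ we have $x^k\le(k/(\alpha e))^{k/\alpha}\exp(x^\alpha)$. Also $(k/e)^k\le k!\le2^k(k-2)!$ and $(k-2)!\le p^{k-2}$ for $2\le k\le p$. For these $k$, therefore,
$$\mathbb E|X_f|^k\le A^ka_f^k\,((k-2)!)^{1/\alpha}\le A^ka_f^2\,q^{k-2}(k-2)!.$$
Distinct entrances use distinct edges, and $a_f\le1$. Thus
$$\mathbb E\Tr X^p\le A^p\sum_{w\in W_p}\mu(w)\prod_f(k_f-2)!,\qquad
\mu(w)=q^{\sum_f(k_f-2)}\prod_{s\text{ an entrance}}a_{f_s}^2.$$

Give the letter $\mathsf F_v$ at step $s$ the weight $a_{v_{s-1}v}^2/\rho$. Give $\ast$ the weight $\rho$, each $\mathsf H_r$ the weight $q$, and each $\mathsf S_r$ or $\mathsf R_r$ the weight $1$. A code of $w$ has as many letters $\mathsf F$ as letters $\ast$, and it has $\sum_f(k_f-2)$ letters $\mathsf H$. The product of its weights is therefore $\mu(w)$, and the last sum is at most the total weight of all codes.

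By the decoding claim in Lemma \ref{walks}, $v_0$ and the first $s-1$ letters determine $v_{s-1}$. An entrance is never a loop, so the letters that can come next have total weight at most $2\rho+2p+pq\le2\rho+3p^{1/\alpha}$. Summing over the letters from the last to the first, and then over $v_0$, gives
$$\mathbb E\Vert X\Vert^p\le\mathbb E\Tr X^p\le nA^p(2\rho+3p^{1/\alpha})^p.$$
Hence $\Vert X\Vert$ exceeds $eA(2\rho+3p^{1/\alpha})$ with probability at most $ne^{-p}\le e^{-u}$. The theorem follows from \eqref{choice} and $C(\alpha)=3eA$.
\end{proof}

\subsection{Discussion}
In \cite[Section 5.2]{DSW} the trace expansion is set aside as a tool for tail bounds, because its terms vanish only after taking expectations. Expectations are enough when the order $p$ grows with the deviation level, as in \eqref{choice}. The price is that very high moments are needed. For $\sigma_1=1$, Theorem \ref{main} asserts a probability of order $e^{-\sqrt n}$ at a level of order $\sqrt n$, so $p$ must reach $\sqrt n$. In that range the count of walks, factorial weights included, may lose at most a factor $C^p$. Lemma \ref{walks} is accurate enough because each step that is neither an entrance nor an exit costs only $3p$, and this cost already includes the factorials.

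\end{document}
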